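# The Cost of Pairwise Registration: A Sharp Threshold for Clustering Few Long Waveforms with Gaussian Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost when noisy waveforms with unknown cyclic offsets are clustered through pairwise comparisons. Each pair may be reduced to an arbitrary string of at most $T^c$ bits, where $T$ is the waveform length and $c>0$ is small, and the strings may then be processed in any way. This class contains the recent procedure TC-CyclicClust and every other method based on finite-precision pairwise dissimilarities. For two independent Gaussian templates, uniform labels and shifts, a fixed number $p$ of channels, noise level $\sigma$, and $n=T^{\alpha+o(1)}\to\infty$ waveforms with $\alpha<1/4$, we show that the class has the sharp squared-separation threshold
$$(1-\sqrt\alpha)\,\sigma^2\sqrt{8pT\log T}.$$
Below it, no procedure in the class beats random guessing. Above it, an exhaustive search using $O(\log T)$ bits per pair recovers the clusters exactly. Joint registration of the raw waveforms succeeds at a separation smaller by a factor of order $\sqrt n$. Under divisibility and growth conditions on the window, the order of the lower bound extends to rolling-window smoothing. In these regimes, no change of dissimilarity or clustering rule improves the worst-case guarantee of TC-CyclicClust by more than a constant factor.

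**Keywords:** curve registration; cyclic alignment; distance-based clustering; exact recovery; communication complexity.

## 1 Introduction

Records of a periodic system often begin at an arbitrary point of the cycle, so waveforms with the same shape can differ by an unknown circular shift. Such data are commonly clustered in one of two ways. Template-based methods estimate cluster means and individual shifts together (Gaffney and Smyth, 2004; Liu and Yang, 2009). Distance-based methods register each pair separately, keep one number for it, and cluster the resulting matrix. The second approach needs no model for the cluster shapes, but it discards the waveforms before evidence from different pairs is combined.

Our starting point is the manuscript introducing TC-CyclicClust, cited below as TC. That procedure smooths with a window of length $\omega$, minimizes squared distance over shifts, and applies single linkage. For $n$ waveforms with $T$ time points, $p$ channels and noise level $\sigma$, TC proves exact recovery of tight clusters once their squared separation exceeds a constant multiple of
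$$\sigma^2\{p\,(T/\omega)\log(nT)\}^{1/2}.\tag{1}$$
The accompanying lower bound concerns that algorithm alone and leaves the logarithm open. Moreover, (1) does not improve as waveforms are added. One might hope to do better with another dissimilarity, or with a spectral or semidefinite method in place of single linkage.

Without shifts, this hope is justified. The $K$-means criterion is a function of the pairwise distances, and two balanced clusters in dimension $d$ can be recovered at separation of order $\sigma^2\{\log n+(d\log n/n)^{1/2}\}$ (Ndaoud, 2022; Even et al., 2024). With shifts, Collier (2012) gives minimax bounds for comparing two curves. Romanov et al. (2021) study a Gaussian template and remark that aligning two noisy copies requires energy of order at least $\sigma^2\sqrt T$. Bounds for two curves do not settle our question, because weak evidence from many pairs can be pooled. Synchronization does such pooling (Singer, 2011), also in the presence of clusters (Fan et al., 2022), but its theory starts from a prescribed model for the pairwise measurements. We know of no earlier lower bound covering every choice of measurement.

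The closest technical comparator is the result of Hadar et al. (2019) that two parties need order $\rho^{-2}$ bits to detect a Gaussian correlation $\rho$. There, no party sees both vectors. Here the party computing a dissimilarity sees both, as in the simultaneous-message model of Babai et al. (2003). It is limited only by not knowing which shift matters, and the other pairs may encode information that helps to interpret its answer. Our proof rules out such cooperation. It borrows the device of considering many shifts at once from Babai et al., the use of hypercontractivity from Gavinsky et al. (2007), and the use of high moments to remove a short message from work on non-uniform security (Gravin et al., 2021).

We make three contributions, all for fixed $p$.

1. For two Gaussian templates and $n=T^{\alpha+o(1)}\to\infty$ with $\alpha<1/4$, we prove a lower bound against all finite-precision pairwise procedures. Under conditions on $\omega$ stated in Corollary 1, it shows that the order of (1), including the logarithm, is optimal in this class.

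2. We attain the constant of the lower bound on the same example. The algorithm keeps the best few shifts for each pair, which a dissimilarity matrix discards. It takes exponential time.

3. We show that the obstruction comes from pairwise registration itself. On the same example, a factor of order $\sqrt n$ is gained by joint registration, and also by pairwise distances if the shifts are known beforehand.

Section 2 defines the procedures, Section 3 states the results, and Section 4 discusses their scope. The proofs occupy Sections 5–7.

## 2 Algorithm: Clustering from Pairwise Comparisons

We regard waveforms $x_1,\dots,x_n\in\mathbb R^{T\times p}$ as vectors in $\mathbb R^d$, where $d=pT$. For $h\in\mathbb Z_T$, the orthogonal matrix $S_h$ shifts all channels cyclically by $h$ places. Note that $\operatorname{tr}(S_h^\top S_{h'})=d\,\mathbf 1\{h=h'\}$.

A **$b$-bit pairwise procedure** draws a random seed independent of the data and computes, for each $i<j$, a summary
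$$\phi_{ij}(x_i,x_j,\text{seed})\in\{0,1\}^b .$$
Its output is a function of the seed and the summaries. All maps are measurable and otherwise arbitrary. They may depend on $n,T,p,\sigma$ and the signal level.

The definition covers TC-CyclicClust, dynamic time warping, distances between Fourier invariants, and combinations of these, followed by any clustering rule, provided the dissimilarities are stored in finite precision. Some limit on precision is necessary, because one real number can encode both waveforms. Methods that return to the raw data after pooling information are not covered.

Our upper bound uses the following procedure, which needs $O(\log T)$ bits per pair for fixed $\delta$.

**Algorithm 1** ListClust$(x_1,\dots,x_n;\sigma,\delta)$

1. Set $u=\{2(1+\delta)\log T\}^{1/2}$ and $J=\lceil 2/\delta\rceil$.
2. For $i<j$, compute $r_{ij}(h)=\langle x_i,S_hx_j\rangle/(\sigma^2\sqrt d)$. Store the list $\mathcal L_{ij}=\{h:r_{ij}(h)\ge u\}$, keeping only the $J$ best shifts if there are more.
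3. For $\mathcal S\subseteq\{1,\dots,n\}$ and $g:\mathcal S\to\mathbb Z_T$, form the graph on $\mathcal S$ that joins $i<j$ when $g_i-g_j\in\mathcal L_{ij}$.
4. Call $\mathcal S$ *cohesive* if, for some $g$, every $\mathcal U\subset\mathcal S$ with $|\mathcal U|\le|\mathcal S|/2$ has at least $6|\mathcal U|$ edges to $\mathcal S\setminus\mathcal U$.
5. Link two waveforms if they lie in a common cohesive set, and return the connected components.

## 3 Theory

We consider the two-template model
$$x_i=S_{h_i}\theta_{z_i}+\sigma\varepsilon_i,\qquad z_i\in\{-1,+1\},\qquad \varepsilon_i\overset{\text{iid}}{\sim}N(0,I_d).\tag{2}$$
The squared separation and the misclassification proportion are
$$\mathcal B=\min_h\|\theta_+-S_h\theta_-\|^2,\qquad \mathrm{Err}=\tfrac12\Big(1-\Big|n^{-1}\sum_i z_i\hat z_i\Big|\Big).$$
Random guessing gives $\mathrm{Err}\to1/2$.

In the **Gaussian example at level $\xi>0$**, the labels and shifts are uniform, the template entries are $N(0,a\sigma^2)$ with $a=\xi(2\log T/d)^{1/2}$, and all these variables are independent of each other and of the noise. Since $\theta_+-S_h\theta_-\sim N(0,2a\sigma^2I_d)$, chi-squared concentration and a union bound give
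$$\mathcal B=\{1+o_P(1)\}\,\xi\,\sigma^2\sqrt{8pT\log T}.\tag{3}$$
We work in the regime
$$p\text{ fixed},\qquad n,T\to\infty,\qquad \log n/\log T\to\alpha\in[0,1/4).\tag{4}$$

**Theorem 1.** *In the Gaussian example under (4), suppose $\xi<1-\sqrt\alpha$. There is $c=c(\alpha,\xi)>0$ such that every sequence of pairwise procedures with $b\le T^c$ has $\mathrm{Err}\to1/2$ in probability. This remains true if the shifts $h_1,\dots,h_n$ are revealed after the summaries have been computed.*

**Theorem 2.** *In the Gaussian example under (4), suppose $\xi>1-\sqrt\alpha$, and fix $\delta>0$ with $\sqrt{1+\delta}<\xi+\sqrt\alpha$. Then ListClust recovers the partition with probability tending to one.*

By (3), the threshold is
$$\mathcal B\sim\sigma^2\sqrt{8pT}\,\big(\sqrt{\log T}-\sqrt{\log n}\big).$$
To interpret it, note that for $\xi<1$ the correct shift of a same-cluster pair outranks the incorrect ones with probability about $T^{-(1-\xi)^2}$. This exponent is familiar from sparse mixture detection (Donoho and Jin, 2004). At the threshold, each waveform has $T^{o(1)}$ correctly registered partners. Theorem 1 says that when such partners are absent, no other pairwise information can replace them.

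We next return to the setting of TC, which allows arbitrary deterministic signals in white noise. Let $\tilde f_i$ be the centered rolling average of the $i$th signal, of length $\tau=T-\omega+1$. The signal distance is the minimum of $\|\tilde f_i-C_h\tilde f_j\|^2$ over a grid of shifts and both orientations. Here $C_h=(I+D_h)S_h$ acts on each channel, and the trend correction $D_h$ has bounded Frobenius norm when its tuning parameters are fixed (TC, Lemma 5). Let $\mathcal B_\omega$ be the smallest distance between clusters, and let $\mathcal W_\omega$ be the longest edge in the within-cluster minimum spanning trees.

**Corollary 1.** *Suppose that $\omega$ divides $\tau$, the grid step divides $\omega$, and $p$ and the trend parameters are fixed. Put $N=\tau/\omega$, and assume $\log T=O(\log N)$, $n\to\infty$ and $\log n/\log N\to\alpha<1/4$. There is $c>0$ with the following property. For every sequence of pairwise procedures with $b\le N^c$, there are, for all large $T$, deterministic signals in two clusters of size at least $n/3$ such that*
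$$\mathcal W_\omega=o(\sigma^2),\qquad \mathcal B_\omega\ge\tfrac13\sigma^2\sqrt{pN\log N},\qquad \mathbb E\,\mathrm{Err}\to\tfrac12 .$$

This separation has the order of (1). The proof in TC shows that comparing each dissimilarity with one threshold suffices, so that order is already attained with one bit per pair.

For comparison, we record what the raw waveforms allow. The next result is a routine adaptation of the usual analysis of exact $K$-means (see Even et al., 2024), and we claim no novelty for it.

**Proposition 1.** *In model (2), let the templates and shifts be arbitrary, $n\ge24$, and both clusters have size at least $n/3$. Put $\gamma=\log(nT)$. There is a universal $C$ such that, if*
$$\mathcal B\ge C\sigma^2\{\gamma+(d\gamma/n)^{1/2}\},\tag{5}$$
*then a procedure based on joint registration recovers the partition with probability at least $1-(nT)^{-1}$.*

Under (4), the right side of (5) is smaller than the pairwise threshold by a factor of order $\sqrt n$.

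If the shifts are known beforehand, the procedure in Section 7 needs no search over shifts and uses only the Euclidean distances between the aligned waveforms. Its proof tolerates additive errors of $\sigma^2$ in the criterion and the scores. In the Gaussian example it is then an $O(\log T)$-bit pairwise procedure, and it succeeds for every fixed $\xi>0$. Thus learning the shifts before the distances are computed removes the threshold, whereas learning them afterwards does not.

## 4 Discussion and Future Work

Some restriction on $n$ is necessary in Theorem 1, because many pairs can jointly store a compressed copy of each waveform. To see this, let $T$ be a power of two and $n=T^{\alpha+o(1)}$ with $1/2<\alpha<1$. Let $T'$ be the largest power of two with $pT'\le n-1$. Sum each waveform over residue classes modulo $T'$ and multiply by $(T'/T)^{1/2}$.

The folded waveforms follow model (2) with length $T'$ and template variance $a\sigma^2$. Their separation has order $an\sigma^2\gg\sigma^2\log T$. Each pair can store one folded entry of each of its members to $O(\log T)$ bits, so Proposition 1 gives exact recovery for every fixed $\xi>0$.

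We do not know the threshold for $1/4\le\alpha\le1/2$. We also do not know whether Theorem 2 has a polynomial-time counterpart. Finally, the constant $1-\sqrt\alpha$ is proved sharp only for the Gaussian example. For worst-case templates, we determine the order.

## 5 Proof of Theorem 1

Take $\sigma=1$ and divide the data by $\sqrt{1+a}$. Choose $\beta\in(\alpha,1/4)$ with $\xi\le1-\sqrt\beta$, and set
$$\rho=\frac a{1+a},\quad \nu=\rho\sqrt d,\quad R=T^\beta,\quad \Lambda=T/R,\quad c=\tfrac13\min\{\beta-\alpha,\ \tfrac14-\beta\}.$$
Then $\nu\le(1-\sqrt\beta)\sqrt{2\log T}$ and $n\rho\to0$. Let $1\le b\le T^c$, and let $l$ be the even member of $\{b+1,b+2\}$. Throughout, $T$ is large, $C$ denotes constants, and $Z\sim N(0,1)$.

Let $X,Y,\varepsilon',\varepsilon''$ be independent $N(0,I_d)$ vectors, and put
$$s=4n\rho^2,\qquad U=\sqrt s\,X+\sqrt{1-s}\,\varepsilon',\qquad V=\sqrt s\,Y+\sqrt{1-s}\,\varepsilon''.$$
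A **$\kappa$-bit transcript** is a tuple
$$\Pi=\big(U,\ V,\ M_1(X,U,V),\ M_2(Y,U,V)\big),$$
where $M_1$ and $M_2$ each take values in a set of size at most $2^\kappa$.

The argument has four steps. First, we show that a transcript has little effect on bilinear forms in $X$ and $Y$. The matrix below is complex, and $\top$ denotes transposition without conjugation.

**Lemma 1.** *Let $\Pi$ be a $\kappa$-bit transcript, $|f|\le1$, and $A\in\mathbb C^{d\times d}$ with $\|A\|_{\rm op}\le\eta\le1/10$. Then*
$$\big|\mathbb E[f(\Pi)e^{X^\top AY}]\big|\le\big|e^{\operatorname{tr}(A^\top A)/2}\big|\,\exp\{C(\eta\kappa+\eta sd+\eta^4d)\}.$$

Second, we approximate the likelihood ratio for a correlation at shift $h$ by a bounded, band-limited function. Define
$$r_h=\frac{\langle X,S_hY\rangle}{\sqrt d},\qquad L_h=(1-\rho^2)^{d/2}e^{\nu r_h},\qquad \|g\|_*=\sum_{k\ge0}R^{-k}\,|\mathbb E g^{(k)}(Z)|.$$

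**Lemma 2.** *There is a real function $\psi$ such that $\mathbb E|L_h-1-\psi(r_h)|\le C/R$. Moreover, for $1\le j\le l$, the power $\psi^j$ is the Fourier transform of a finite complex measure on $[-R/3,R/3]$, and*
$$\|\psi^j\|_*\le24\,(\log T)\,\Lambda^j/T .$$

Third, we add a summary $\phi(X,Y)$ that sees both vectors but does not depend on the shift. The transcripts may depend on the shift.

**Lemma 3.** *Let $\phi(X,Y)\in\{0,1\}^b$. For each $h\in\mathbb Z_T$, let $\Pi_h$ be an $nb$-bit transcript and let $f_h$ be real with $|f_h|\le1$. Then*
$$\Big|\frac1T\sum_h\mathbb E\big[f_h(\phi(X,Y),\Pi_h)(L_h-1)\big]\Big|\le\frac{Cb\log T}{R}.$$

Fourth, we apply this bound to one pair among the $n$ waveforms. For a graph $G$ on $\{1,\dots,n\}$, let $\Sigma_G=I_n+\rho\operatorname{Adj}(G)$. Draw $(w_1,\dots,w_n)\sim N(0,\Sigma_G\otimes I_d)$, and set $x_i=S_{h_i}w_i$ with independent uniform shifts. Let $P_G$ be the joint law of the seed, the summaries and the shifts.

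**Lemma 4.** *If $G$ and $G'$ differ in one edge, then $\mathrm{TV}(P_G,P_{G'})\le Cb\log T/R$.*

These lemmas are proved in Section 5.2, and we now deduce the theorem. Given the labels, the rescaled example has the form above, with $G$ the union of the cliques on the two clusters. Flipping one label changes $n-1$ edges. It therefore changes the law of everything available to the output rule by at most
$$\Delta=Cnb\log T/R\le T^{\alpha+c-\beta+o(1)}\to0$$
in total variation. For $i\ne j$, conditioning on all labels except $z_i$ gives $|\mathbb E[z_iz_j\hat z_i\hat z_j]|\le\Delta$. Hence
$$\mathbb E\Big(n^{-1}\sum_i z_i\hat z_i\Big)^2\le n^{-1}+\Delta\to0 .\qquad\square$$

### 5.1 Smoothed Waveforms: Proof of Corollary 1

Take the Gaussian example with length $N$, unit noise and $\xi=1/2<1-\sqrt\alpha$. Repeat each row of $\theta_\pm$ exactly $\omega$ times and multiply by $\sigma/\sqrt{2\omega}$, obtaining $\Theta_\pm\in\mathbb R^{\tau\times p}$. Let the $i$th signal be the first $T$ rows of the $\tau$-periodic extension of $S_{\omega h_i}\Theta_{z_i}$.

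Each long noisy waveform can be simulated from the corresponding short one. Given an entry $y$ of the short waveform, use the seed to draw standard normals $e_1,\dots,e_{2\omega}$ with average $\bar e$. Conditionally on the signals, the variables $\sigma(y/\sqrt{2\omega}+e_k-\bar e)$ are independent normals with the required mean and variance $\sigma^2$. Since $T\le2\tau$, at most $2\omega$ copies are needed. A pairwise procedure for the long waveforms is thus one for the short waveforms, and Theorem 1 applies.

We have $\tilde f_i=S_{\omega h_i}F_{z_i}$, where $F_\pm$ is the centered circular rolling average of $\Theta_\pm$. The vectors $F_\pm$ are independent centered Gaussians whose covariance has operator norm at most $a\sigma^2/2$. Before centering, each entry has variance at least $a\sigma^2/(4\omega)$. Centering removes $p$ dimensions, so for every $h$,
$$\mathbb E\|F_+-S_hF_-\|^2\ge a\sigma^2p(N/2-1)\sim 8^{-1/2}\sigma^2\sqrt{pN\log N}.$$

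Apply Gaussian concentration and a union bound. With probability tending to one, every norm $\|F_+-S_hF_-\|$ is within $O(\sigma\sqrt{a\log T})$ of its root mean square, and every $\|D_hS_{h'}F_\pm\|$ is $O(\sigma\sqrt{a\log T})=o(\sigma)$. The grid contains all multiples of $\omega$, and $8^{-1/2}>1/3$. This gives the stated bounds on $\mathcal W_\omega$ and $\mathcal B_\omega$.

The cluster sizes also exceed $n/3$ with probability tending to one. By averaging, some realization of the signals and labels has all these properties and expected error $1/2-o(1)$. $\square$

### 5.2 Proofs of the Auxiliary Results

In this section, $\|\cdot\|_q$ is the $L^q$ norm under the standard Gaussian law. For a function $g$, let $[g]_k$ be the tensor of its degree-$k$ Hermite coefficients, normalized to have the $L^2$ norm of that component. Let $H_k$ be the monic Hermite polynomial. We use Nelson's hypercontractive inequality (Janson, 1997, Chapter 5) in the forms
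$$\sum_k t^k\|[g]_k\|^2\le\|g\|_{1+t}^2\quad(0\le t\le1),\qquad \|H_k\|_q\le(q-1)^{k/2}\sqrt{k!}\quad(q\ge2).\tag{6}$$

**Proof of Lemma 1.** Define, by power series,
$$B=A\,\chi(A^\top A),\qquad \chi(x)=\frac{2}{1+\sqrt{1+4x}}=1-x+2x^2-\cdots .$$
Then $\|B\|_{\rm op}\le t:=2\eta$ and $\|B-A\|_{\rm op}\le2\eta^3$. Put
$$q_1(x)=e^{x^\top AB^\top x/2},\qquad q_2(y)=e^{y^\top B^\top Ay/2},\qquad D=\det(I-B^\top B)^{1/2}.$$

Suppose first that $A$ is real. Let $\mathcal K_B$ be the density of a standard Gaussian pair with cross-covariance $B$, relative to an independent pair. Corresponding singular values satisfy $\sigma_B/(1-\sigma_B^2)=\sigma_A$. The bivariate normal density, applied in the singular bases, therefore gives
$$e^{x^\top Ay}=D\,q_1(x)\,q_2(y)\,\mathcal K_B(x,y).$$
By Mehler's expansion, for bounded $g_1,g_2$,
$$\mathbb E[g_1(X)g_2(Y)e^{X^\top AY}]=D\sum_{k\ge0}[g_1q_1]_k^\top B^{\otimes k}[g_2q_2]_k .$$
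Both sides are holomorphic on $\|A\|_{\rm op}<1/9$, so the identity also holds for complex $A$. Cauchy–Schwarz and (6) yield
$$\big|\mathbb E[g_1(X)g_2(Y)e^{X^\top AY}]\big|\le|D|\,\|g_1q_1\|_{1+t}\,\|g_2q_2\|_{1+t}.\tag{7}$$

Write $\mathcal K=\mathcal K_{\sqrt sI}$. The density of $(X,Y,U,V)$ relative to the standard Gaussian law is $\mathcal K(x,u)\mathcal K(y,v)$. Fix $u,v$ and the values of the two messages, and apply (7) with
$$g_1=\mathcal K(\cdot,u)\mathbf 1\{M_1=m_1\},\qquad g_2=\mathcal K(\cdot,v)\mathbf 1\{M_2=m_2\}.$$
Hölder's inequality over the message values gives
$$\sum_{m_1}\big\|\mathcal K(\cdot,u)\mathbf 1\{M_1=m_1\}q_1\big\|_{1+t}\le2^{\kappa t}\,\|\mathcal K(\cdot,u)q_1\|_{1+t}.$$
By Jensen's inequality and Cauchy–Schwarz, the Gaussian average over $u$ of the last norm is at most
$$\big\{\mathbb E\,\mathcal K(X,U)^t|q_1(X)|^{1+t}\big\}^{1/(1+t)}\le\big\{\mathbb E\,\mathcal K(X,U)^{2t}\big\}^{1/(2+2t)}\|q_1\|_4 .$$
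A Gaussian integral gives
$$\mathbb E\,\mathcal K(X,U)^{2t}=\{(1-s)^{-t}(1-4t^2s)^{-1/2}\}^d\le e^{4tsd}.$$
The same bounds hold for $Y$. Thus the expectation in the lemma has modulus at most
$$4^{\kappa t}e^{4tsd}\,|D|\,\|q_1\|_4\|q_2\|_4 .$$

Finally, $\|q_1\|_4^4=\det\{I-4\operatorname{Re}(AB^\top)\}^{-1/2}$, and similarly for $q_2$. Expanding the log-determinants shows that each of $\log\|q_1\|_4$, $\log\|q_2\|_4$ and $-\log|D|$ equals $\frac12\operatorname{Re}\operatorname{tr}(A^\top A)+O(d\eta^4)$. The lemma follows. $\square$

**Proof of Lemma 2.** Put
$$L(r)=e^{\nu r-\nu^2/2},\qquad \psi_0=Le^{-L/\Lambda},\qquad \lambda=\frac{\sqrt\beta}{1-\sqrt\beta}\in(0,1).$$
Our choice of parameters gives
$$\mathbb EL(Z)^{1+\lambda}=e^{\lambda(1+\lambda)\nu^2/2}\le T^{\sqrt\beta}=\Lambda^{1+\lambda}/T .$$
Pointwise, $0\le L-\psi_0\le L^{1+\lambda}\Lambda^{-\lambda}$ and $\psi_0^2\le L^{1+\lambda}\Lambda^{1-\lambda}$. Hence
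$$\mathbb E(L-\psi_0)(Z)\le1/R,\qquad \mathbb E\psi_0(Z)^2\le\Lambda^2/T .$$
For $0\le t\le2\nu$, we have $\mathbb Ee^{tr_h}=(1-t^2/d)^{-d/2}=e^{t^2/2}\{1+O(\nu^4/d)\}$. It follows that $\mathbb E(L-\psi_0)(r_h)\le2/R$ and $\mathbb E|L_h-L(r_h)|=O(\nu^4/d)$.

The function $\psi_0$ is entire. For $|y|\le1/\nu$,
$$\int|\psi_0(r+iy)|\,dr=\frac{\Lambda}{\nu\cos(\nu y)}\le\frac{2\Lambda}{\nu}.$$
Shifting the contour bounds its Fourier transform at frequency $t$ by $2\Lambda\nu^{-1}e^{-|t|/\nu}$. Let $\psi_1$ retain only the frequencies $|t|\le2\nu\log T$, so that $\|\psi_1-\psi_0\|_\infty\le\Lambda/T^2\le1/T$.

Set $\psi=\psi_1-\mathbb E\psi_1(Z)$. Since $|\mathbb E\psi_1(Z)-1|\le2/R$, the first assertion follows. We also obtain
$$\mathbb E\psi(Z)=0,\qquad \|\psi\|_1\le3,\qquad \|\psi\|_2^2\le3\Lambda^2/T,\qquad \|\psi\|_\infty\le\Lambda .$$
The spectrum of $g=\psi^j$ lies in $[-R/3,R/3]$, because $2l\nu\log T\le T^{c+o(1)}$ and $c<\beta$.

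Let $m=3$ if $j=1$, and $m=3\Lambda^j/T$ if $j\ge2$. Then $\|g\|_1\le m$ and $\|g\|_\infty\le Tm$. Take $q=\log T$ with conjugate exponent $q'$, so that $\|g\|_{q'}\le mT^{1/q}\le3m$. For $1\le k\le2\log T$, integration by parts, Hölder's inequality and (6) give
$$|\mathbb Eg^{(k)}(Z)|=|\mathbb E\,g(Z)H_k(Z)|\le3m(2\log T)^k .$$
For larger $k$, Bernstein's inequality for band-limited functions gives $\|g^{(k)}\|_\infty\le(R/3)^kTm$.

The terms $k\ge1$ of $\|g\|_*$ therefore sum to at most $8m\log T/R$. The term $k=0$ vanishes when $j=1$ and is at most $m$ otherwise. Since $1/R=\Lambda/T$, the stated bound holds in both cases. $\square$

**Proof of Lemma 3.** For each fixed $m\in\{0,1\}^b$, let
$$Z_m=\sum_hf_h(m,\Pi_h)\psi(r_h).$$
By Lemma 2, the quantity in the lemma is at most $C/R+T^{-1}\mathbb E\max_m|Z_m|$. We bound the $l$th moment of $Z_m$.

Fix distinct shifts $h_1,\dots,h_k$ and positive integers $j_1,\dots,j_k$ with sum $l$. The product $f=\prod_if_{h_i}(m,\Pi_{h_i})^{j_i}$ is a function of one $lnb$-bit transcript. Define the holomorphic function
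$$F(\zeta)=e^{-\sum_i\zeta_i^2/2}\,\mathbb E\big[f\,e^{\sum_i\zeta_ir_{h_i}}\big],\qquad \max_i|\zeta_i|\le R .$$
Apply Lemma 1 with $A=d^{-1/2}\sum_i\zeta_iS_{h_i}$ and $\eta=lR/\sqrt d$. Here $\operatorname{tr}(A^\top A)=\sum_i\zeta_i^2$, and
$$\eta(lnb+sd)\le T^{3c+\alpha+\beta-1/2+o(1)}\to0,\qquad \eta^4d\le T^{4c+4\beta-1+o(1)}\to0 .$$
Thus $|F|\le2$ on the polydisc. By Cauchy's estimate, its Taylor coefficients satisfy $|F_{\mathbf n}|\le2R^{-|\mathbf n|}$.

Write $\psi^{j_i}(r)=\int e^{\mathrm itr}\mu_i(dt)$, with $\mu_i$ supported in $[-R/3,R/3]$. Integrating the Taylor series term by term gives
$$\mathbb E\Big[f\prod_i\psi(r_{h_i})^{j_i}\Big]=\int F(\mathrm it)\,e^{-\|t\|^2/2}\prod_i\mu_i(dt_i)=\sum_{\mathbf n}F_{\mathbf n}\prod_i\mathbb E(\psi^{j_i})^{(n_i)}(Z).$$
Its modulus is at most
$$2\prod_i\|\psi^{j_i}\|_*\le2(24\Lambda\log T)^l\,T^{-k}.$$

Expand $Z_m^l$ and group the terms by which shifts coincide. There are at most $l^l$ patterns, and a pattern with $k$ blocks has at most $T^k$ terms. Hence $\mathbb EZ_m^l\le2(24l\Lambda\log T)^l$. As $l\ge b+1$,
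$$\mathbb E\max_m|Z_m|\le\Big(\sum_m\mathbb EZ_m^l\Big)^{1/l}\le48\,l\,\Lambda\log T .$$
Dividing by $T$ completes the proof. $\square$

**Proof of Lemma 4.** By relabeling, assume that $G'$ is $G$ with the edge $\{1,2\}$ added. Write
$$\Sigma_G=\begin{pmatrix}I_2&\Gamma^\top\\ \Gamma&\Sigma_0\end{pmatrix},\qquad \|\Gamma\|_F^2\le2n\rho^2=s/2 .$$
The matrix $\Sigma_0-\Gamma\Gamma^\top/s$ is positive semidefinite, because $n\rho\le1/2$. We can therefore generate the law associated with $G$ as follows.

Draw independent standard $w_1,w_2$ and form the noisy copies
$$U'=\sqrt s\,w_1+\sqrt{1-s}\,\varepsilon',\qquad V'=\sqrt s\,w_2+\sqrt{1-s}\,\varepsilon''.$$
With an independent $W\sim N(0,(\Sigma_0-\Gamma\Gamma^\top/s)\otimes I_d)$, set
$$w_j=s^{-1/2}(\Gamma_{j1}U'+\Gamma_{j2}V')+W_j,\qquad j\ge3.\tag{8}$$

Now multiply this probability law by $(1-\rho^2)^{d/2}e^{\rho\langle w_1,w_2\rangle}$, and call the resulting law of the seed, summaries and shifts $\tilde P$. The covariance of $(w_1,w_2)$ becomes $(I_2+E)\otimes I_d$, where
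$$I_2+E=\frac1{1-\rho^2}\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.$$
By (8), the other two blocks become $\Gamma(I_2+E)$ and $\Sigma_0+\Gamma E\Gamma^\top$. The new $n\times n$ covariance thus differs from $\Sigma_{G'}$ by $O(\sqrt n\rho^2)$ in Frobenius norm.

Since $\Sigma_{G'}\succeq I/2$, the Kullback–Leibler divergence between the two Gaussian laws is $O(dn\rho^4)$. Pinsker's inequality gives
$$\mathrm{TV}(\tilde P,P_{G'})=O(\nu^2\sqrt{n/d})=o(1/R).$$

It remains to compare $P_G$ with $\tilde P$. Condition on the seed, on $W$, and on all shifts except $h_2$. These have the same law in both experiments. The relative shift $h=h_1-h_2$ remains uniform. Put
$$X=x_1,\qquad Y=x_2,\qquad U=S_{h_1}U',\qquad V=S_{h_2}V'.$$
Before tilting, these four vectors have the law defined at the start of Section 5 and are independent of $h$. The tilting factor is $L_h$.

By (8), the waveforms $x_3,\dots,x_n$ are functions of $(h,U,V)$, and so are the summaries among them. The summaries $\phi_{1j}$, $j\ge3$, form a message of at most $nb$ bits depending on $(h,X,U,V)$. The summaries $\phi_{2j}$, $j\ge3$, form one depending on $(h,Y,U,V)$. The remaining summary $\phi_{12}$ depends only on $(X,Y)$.

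Every observable event therefore has an indicator of the form $f_h(\phi_{12}(X,Y),\Pi_h)$. Lemma 3 bounds the difference between its two probabilities, and the triangle inequality finishes the proof. $\square$

## 6 Proof of Theorem 2

Take $\sigma=1$, condition on the labels and shifts, and put $\mu=\xi\sqrt{2\log T}$. Replacing $\varepsilon_i$ by $S_{-h_i}\varepsilon_i$, we write $x_i=S_{h_i}(\theta_{z_i}+\varepsilon_i)$. Define $e_{ij}(o)=\langle\varepsilon_i,S_o\varepsilon_j\rangle/\sqrt d$.

We use the standard bound for a symmetric matrix $M$ and a standard Gaussian vector $\varepsilon$:
$$\mathbb P\big\{|\varepsilon^\top M\varepsilon-\operatorname{tr}M|>2\|M\|_F\sqrt t+2\|M\|_{\rm op}t\big\}\le2e^{-t}.\tag{9}$$
Apply it with $t=3\log T$ to all inner products involving a template. With probability tending to one, uniformly in $i<j$ and $o\in\mathbb Z_T$,
$$r_{ij}(h_i-h_j+o)=\mu\,\mathbf 1\{z_i=z_j,\ o=0\}+e_{ij}(o)+O(\sqrt{a\log T}).\tag{10}$$
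The last term is at most one in absolute value for large $T$.

*Step 1: Joint tails.* Fix $k\le3n+J$ distinct triples $(i,j,o)$ with $i<j$. The sum of their variables $e_{ij}(o)$ is a Gaussian quadratic form with
$$\operatorname{tr}M=0,\qquad \|M\|_F^2=k/2,\qquad \|M\|_{\rm op}\le k/(2\sqrt d).$$
At $v=u-1$, its log moment generating function is $-\frac12\log\det(I-2vM)=\{1+o(1)\}kv^2/2$, uniformly in $k$. Markov's inequality gives
$$\mathbb P\{\text{all }k\text{ variables are at least }u-1\}\le T^{-k(1+\delta/2)}.\tag{11}$$
In particular, the probability that some pair has $J$ such values is at most $n^2T^{-J\delta/2}\to0$. Outside this event, (10) shows that no list is truncated.

*Step 2: No cohesive set meets both clusters.* Suppose that $\mathcal S$ does, with alignment $g$. Put $o_i=g_i-h_i$, and divide $\mathcal S$ into classes by the value of $(z_i,o_i)$. After subtracting a constant from $g$, a largest class has $o_i=0$. Let $\mathcal U$ be the union of the other classes, and let $m=|\mathcal U|\ge1$.

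Each of these other classes has size at most $|\mathcal S|/2$. Summing the cohesion condition over them gives at least $3m$ edges between different classes. By (10), each such edge has $e_{ij}(o_i-o_j)\ge u-1$.

The corresponding triples are determined by $\mathcal U$, the offsets on $\mathcal U$, and the $3m$ pairs. By (11), the probability that such triples exist is at most
$$\sum_{m\ge1}(nT)^m\,n^{6m}\,T^{-3m}=\sum_{m\ge1}(n^7/T^2)^m\to0 .$$

*Step 3: Both clusters are cohesive.* Take $g_i=h_i$. By (10) and Step 1, the graph contains every same-cluster pair with $e_{ij}(0)\ge u-\mu+1$.

When $n^3/d\to0$, the array $(e_{ij}(0))_{i<j}$ is at total variation distance $o(1)$ from independent standard normals (Jiang and Li, 2015; Bubeck et al., 2016). We may therefore treat these edges as independent, with probability $q=\mathbb P(Z\ge u-\mu+1)$.

If $\xi>\sqrt{1+\delta}$, then $q\to1$. Otherwise $q=T^{-(\sqrt{1+\delta}-\xi)^2+o(1)}$, and $(\sqrt{1+\delta}-\xi)^2<\alpha$. In both cases $nq/\log n\to\infty$.

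With probability tending to one, both clusters have at least $n/3$ members. A set of $m$ vertices forming at most half of its cluster then has a binomial number of these edges to the rest of the cluster, with mean at least $mnq/6$. By Chernoff's bound, it has fewer than $6m$ with probability at most $e^{-mnq/48}$. Summing over at most $n^m$ sets and over $m\ge1$ gives $o(1)$.

Steps 2 and 3 show that the returned components are the true clusters. $\square$

## 7 Proof of Proposition 1

Take $\sigma=1$ and put $\epsilon=\gamma+(d\gamma/n)^{1/2}$. For each pair $\{i,j\}$, hold out $x_i$ and $x_j$. On the other waveforms, minimize the two-means criterion over all shifts and all partitions into two nonempty groups. Let $\bar x_m$ and $n_m$, $m=1,2$, be the fitted centroids and group sizes.

Assign each held-out waveform $x$ to the group minimizing the score
$$\min_h\|x-S_h\bar x_m\|^2-d/n_m .$$
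Place $i$ and $j$ together if their assignments agree. It suffices to show that one pair is handled correctly with probability at least $1-(nT)^{-3}$. All bounds below hold together with this probability, for suitable universal constants.

*Step 1: The centroids.* There are at most $(2T)^n\le e^{n\gamma}$ candidate fits. For each, write $\bar x_m=\bar f_m+\bar\varepsilon_m$ for the signal and noise parts, and let $\Delta^2$ be the criterion evaluated on the noiseless signals. Gaussian tails, (9) and a union bound show that, for all candidates,
$$\big|n_m\|\bar\varepsilon_m\|^2-d\big|\le Cn\epsilon,$$
and the signal–noise cross term of the criterion is at most $C\Delta\sqrt{n\gamma}$ in absolute value.

The pure-noise part of the criterion is $\sum_k\|\varepsilon_k\|^2-\sum_mn_m\|\bar\varepsilon_m\|^2$, and its first sum is the same for all candidates. Comparing the minimizer with the truth, for which $\Delta=0$, gives $\Delta^2\le C'n\epsilon$.

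Thus all but $n/8$ of the shifted signals lie within $r=(8C'\epsilon)^{1/2}$ of their noiseless centroid. Each true cluster retains at least $n/4$ members after the pair is removed, and (5) gives $\sqrt{\mathcal B}>2r$. The two groups therefore correspond to the two templates. Each has $n_m\ge n/8$, and each $\bar f_m$ lies within $r$ of a shift of its template.

*Step 2: The held-out waveforms.* Write $x=f+\varepsilon$ and $D=f-S_h\bar f_m$. Then
$$\|x-S_h\bar x_m\|^2-\frac d{n_m}-\|\varepsilon\|^2=\|D\|^2+2\langle D,\varepsilon-S_h\bar\varepsilon_m\rangle-2\langle\varepsilon,S_h\bar\varepsilon_m\rangle+\Big(\|\bar\varepsilon_m\|^2-\frac d{n_m}\Big).$$
The vector $\varepsilon$ is independent of the fit, and $\langle D,S_h\bar\varepsilon_m\rangle$ is controlled by a union bound over candidates and shifts. Uniformly in $h$ and $m$, the last three terms are therefore bounded in absolute value by $C\|D\|\sqrt\gamma$, $C\sqrt\gamma\|\bar\varepsilon_m\|\le C'\epsilon$ and $C\epsilon$, respectively.

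The display thus lies between $\|D\|^2/2-C\epsilon$ and $2\|D\|^2+C\epsilon$. For the correct group, $\min_h\|D\|\le r$. For the other group, $\min_h\|D\|\ge\sqrt{\mathcal B}-r$. Condition (5), with a large enough constant, makes the assignment correct. $\square$

## References

Babai, L., Gál, A., Kimmel, P. and Lokam, S. (2003). Communication complexity of simultaneous messages. *SIAM J. Comput.* 33.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49.

Collier, O. (2012). Minimax hypothesis testing for curve registration. *Electron. J. Stat.* 6.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Fan, Y., Khoo, Y. and Zhao, Z. (2022). Joint community detection and rotational synchronization via semidefinite programming. *SIAM J. Math. Data Sci.* 4.

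Gaffney, S. and Smyth, P. (2004). Joint probabilistic curve clustering and alignment. *NIPS*.

Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R. and de Wolf, R. (2007). Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*.

Gravin, N., Guo, S., Kwok, T. C. and Lu, P. (2021). Concentration bounds for almost $k$-wise independence with applications to non-uniform security. *SODA*.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. arXiv:1901.09100.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.* 28.

Liu, X. and Yang, M. C. K. (2009). Simultaneous curve registration and clustering for functional data. *Comput. Statist. Data Anal.* 53.

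Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.

Romanov, E., Bendory, T. and Ordentlich, O. (2021). Multi-reference alignment in high dimensions: sample complexity and phase transition. arXiv:2007.11482.

Singer, A. (2011). Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.* 30.

TC. The manuscript introducing TC-CyclicClust (trend-corrected cyclic clustering of electrical waveforms).
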